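# Semi-direct Pose Filters with Prescribed Performance under Smooth Gaussian Noise: Infinite Mean-Square Effort and a Sharp 90° Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semi-direct pose filter with prescribed performance reconstructs an attitude from the current vector measurements and keeps its estimate within a prescribed angle of that reconstruction. This paper determines the cost of that requirement under stationary Gaussian noise with independent, identically distributed coordinates, continuously differentiable paths and a spectral density. If the angle is below 90°, every absolutely continuous estimate that meets the requirement almost surely has infinite mean-square angular velocity. An estimate whose speed is limited to a large value $\Lambda$ violates the requirement with probability at least $c/\Lambda$. These bounds hold at every positive noise level, for noncausal filters, and for every measurable memoryless reconstruction that is accurate to 60° near exact measurements. The exponent two and the order $1/\Lambda$ are optimal. So is the angle: for any bound above 90°, a gated reconstruction and a causal attitude filter meet the requirement with all moments of the peak speed finite.

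**Index Terms.** Attitude, pose estimation, prescribed performance, lower bound, Gaussian noise, SO(3), SE(3).

## I. Introduction

Aerial, underwater and space vehicles obtain their pose by fusing velocity readings with body-frame measurements of known directions and landmarks. Two non-collinear directions determine the attitude, which algebraic methods such as TRIAD, QUEST [2] and SVD [3] compute at each instant. These methods pass measurement noise to their output, so the result is commonly smoothed by a nonlinear complementary filter [4].

Prescribed performance [5] asks that an error stay inside a funnel chosen in advance. Hashim, Brown and McIsaac [1] brought this requirement to pose filtering on SE(3). Their semi-direct filter compares the estimate with a reconstructed pose and raises its gain near the funnel boundary. Their theorems on funnel invariance and bounded signals assume noise-free measurements, while their simulations use Gaussian noise. The later stochastic designs [6], [7] analyze noise in the gyroscope or accelerometer readings that drive the kinematics. Funnel control on manifolds [8] bounds the gain in terms of the speed of the reference. Known information bounds [9] concern accuracy rather than effort. None of these works decides whether the guarantee of [1] can be extended to noisy vector measurements, by that filter or by a better one.

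Several classical ideas bear on this question. Topology obstructs continuous global attitude stabilization [10] and forces singularities in estimators for directional data [11]. The instantaneous frequency of a sine wave in Gaussian noise has infinite variance [12], which is the planar prototype of the effect studied here. Topological degree can be bounded by counting pairs of points with distant images [13]. For circle-valued maps, such two-point estimates stop at gaps of 120° [14], which corresponds to a funnel of 60°. A filter need not copy the reconstruction, however. It may exploit the whole funnel, and the reconstruction may be discontinuous by design. Finding the exact threshold requires an argument about entire lines in measurement space.

Under the noise model of Assumption 1, the contributions are the following.

1. Below 90°, infinite mean-square effort is proved for all memoryless reconstructions in Definition 1 and all absolutely continuous estimates that keep the funnel almost surely. A speed limit $\Lambda$ forces failure with probability at least $c/\Lambda$ (Theorem 1).
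2. Both lower bounds are attained up to constants (Theorem 2).
3. Above 90°, a reconstruction and a causal attitude filter are constructed whose peak speed has finite moments of every order (Theorem 3).

Section II fixes notation, and Section III formulates the problem. Section IV proves the three theorems. Section V applies them to [1], and Section VI concludes.

## II. Preliminaries and Mathematical Identities

The Euclidean norm is $|\cdot|$, and $B(x,r)$ is a ball. The symbols $c$ and $C$ denote positive constants that may change from line to line. For $R,R'\in\mathrm{SO}(3)$, the rotation angle of $RR'^\top$ is the metric $\angle(R,R')\in[0,\pi]$. The normalized distance of [1] is $\|R\|_I=\frac14\mathrm{Tr}(\mathbf I_3-R)$. If the unit quaternions $a,b\in\mathbb S^3$ represent $R,R'$, then

$$\|RR'^\top\|_I=\sin^2\frac{\angle(R,R')}{2},\qquad |a^\top b|=\cos\frac{\angle(R,R')}{2}.\tag{1}$$

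A finite set of unit quaternions is *coherent* if their signs can be chosen so that all pairwise inner products are positive. Three facts will be used.

**(F1)** A set is coherent if and only if
$$\chi(a,b,b'):=(a^\top b)(b^\top b')(b'^\top a)>0$$
for all its triples, with repetitions allowed. For sufficiency, fix $a$ and orient every $b$ so that $a^\top b>0$.

**(F2)** Quaternions whose rotations are less than $\pi/2$ from one rotation form a coherent set. Indeed, after sign changes they lie in a spherical cap of radius less than $\pi/4$.

**(F3)** For a nonempty coherent set and weights $m_a>0$, the largest eigenvalue of $\sum_a m_a aa^\top$ is simple. Its nonzero eigenvalues are those of the matrix $(\sqrt{m_am_b}\,a^\top b)$. After sign changes that matrix has positive entries, so Perron's theorem applies.

## III. Problem Formulation with Prescribed Performance

### A. Measurements and Reconstruction

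Let $v_1,\dots,v_N\in\mathbb R^3$ be known inertial vectors with $v_1\times v_2\ne0$, and put $d=3N$. The exact measurement at attitude $R$ is
$$Y(R)=(R^\top v_1,\dots,R^\top v_N)\in\mathbb R^d.$$

**Assumption 1.** The measurement is $y(t)=\bar y(t)+\omega(t)$, where $\bar y$ is deterministic and $C^1$. The coordinates of $\omega$ are independent copies of a nonzero centered stationary Gaussian process that has $C^1$ paths and a spectral density.

Typically $\bar y(t)$ is $Y(R(t))$ plus a bias. White noise passed through a stable second-order low-pass filter is an admissible $\omega$. With $r(\cdot)$ denoting the covariance function, Assumption 1 has three standard consequences.

**(G1)** The vectors $\omega(t)$ and $\dot\omega(t)$ are independent nondegenerate Gaussians, and difference quotients of $\omega$ converge in mean square.

**(G2)** Given $y(t)$, the vector $y(t')$ is Gaussian with covariance $s^2\mathbf I_d$, where
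$$s^2=r(0)-r(t-t')^2/r(0)\ge c|t-t'|^2\quad\text{for }|t-t'|\le1.$$
This uses $r''(0)<0$ and $|r(u)|<r(0)$ for $u\ne0$.

**(G3)** All moments of $\|\omega\|_{C^1[0,1]}$ are finite. This follows from Fernique's theorem [18] that the norm of a Gaussian vector in a separable Banach space has Gaussian tails.

**Definition 1.** A *reconstruction* with radius $r_0>0$ is a Borel map $\Phi:\mathbb R^d\to\mathrm{SO}(3)$ such that $\angle(\Phi(y),R)\le\pi/3$ whenever $|y-Y(R)|\le r_0$.

TRIAD, QUEST and SVD qualify, with or without normalization and with any Borel convention at their singular points. No continuity is required.

### B. Prescribed Performance and Effort

A *filter* is any random absolutely continuous path $\hat R:[0,1]\to\mathrm{SO}(3)$. Its angular velocity $\hat\Omega$ is defined by $\dot{\hat R}=\hat R[\hat\Omega]_\times$. A filter may use other sensors, the true pose and future measurements. The semi-direct performance requirement is

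$$\|\hat R(t)\Phi(y(t))^\top\|_I\le\xi\quad\text{for almost every }t\in[0,1].\tag{2}$$

Write $\xi=\sin^2(\theta/2)$ with $0<\theta<\pi$, so that $\xi=1/2$ corresponds to 90°. A shrinking funnel implies (2) on any unit interval on which its width is at most $\xi$. Effort is measured by

$$\mathcal A(\Lambda)=\mathbb E\int_0^1|\hat\Omega|\,\mathbf 1\{|\hat\Omega|>\Lambda\}\,dt,$$

$$\mathcal F(\Lambda)=\mathbb P\big(\text{(2) fails, or }\operatorname{ess\,sup}|\hat\Omega|>\Lambda\big).$$

Thus $\mathcal A(\Lambda)$ is the mean angle traveled at speeds above $\Lambda$. By Fubini's theorem,

$$\mathbb E\int_0^1|\hat\Omega|^2dt=\int_0^\infty\mathcal A(\Lambda)\,d\Lambda.\tag{3}$$

### C. Mixtures and Lines

A measurable reconstruction may oscillate at every scale, so its magnifications are described by weak limits. Fix a finite set $\mathcal C\subset\mathbb S^3$, whose elements are called *colors*. A *mixture* is a family $\mu=(\mu_a)_{a\in\mathcal C}$ of Borel functions $\mathbb R^d\to[0,1]$ with sum one. Mixtures that agree almost everywhere are identified. They form a compact metrizable space in the weak-* topology of $L^\infty$.

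A color $a$ *occurs* in $\mu$ if $\mu_a$ is not almost everywhere zero. A line $(x,v)\in\mathbb R^{2d}$ *meets* $a$ if $\int\mu_a(x+sv)\,ds>0$. Sets of lines are measured by Lebesgue measure on $\mathbb R^{2d}$.

**Lemma 1.** Let $\mu^n\to\mu$ be mixtures. Let $\Gamma(s)=X+sV$, where $(X,V)$ has a density. Let $\Gamma_n$ be continuous random paths on $[-K,K]$ whose finite-dimensional laws converge to those of $\Gamma$. Suppose that this convergence holds in total variation for every pair of distinct times. Then, for each $\mathcal S\subset\mathcal C$,

$$\liminf_n\mathbb P\Big(\int_{-K}^K\mu^n_a(\Gamma_n)\,ds>0\ \ \forall a\in\mathcal S\Big)\ge\mathbb P\Big(\int_{-K}^K\mu_a(\Gamma)\,ds>0\ \ \forall a\in\mathcal S\Big).$$

**Proof.** See Appendix A.

Lemma 1 is a probabilistic form of velocity averaging [15]. The next lemma is the geometric source of the 90° threshold.

**Lemma 2.** If almost every line meets a coherent set of colors, then the set of all colors occurring in $\mu$ is coherent.

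**Proof.** See Appendix B.

## IV. Limits of Semi-direct Filters with Prescribed Performance

### A. Lower Bound below 90°

**Theorem 1.** Let Assumption 1 hold, and fix $\xi\in(0,1/2)$ and $r_0>0$. There are $c,\Lambda_0>0$ such that the following statements hold for every reconstruction with radius $r_0$, every filter and every $\Lambda\ge\Lambda_0$.

(a) If (2) holds almost surely, then $\mathcal A(\Lambda)\ge c/\Lambda$, and hence $\mathbb E\int_0^1|\hat\Omega|^2dt=\infty$.

(b) In all cases, $\mathcal F(\Lambda)\ge c/\Lambda$.

The constants do not depend on the reconstruction or the filter. The proof finds a set of volume of order $h^2$ in measurement space. A fixed fraction of the passages through it force the estimate to turn by a fixed angle in time of order $h$.

**Proof.** *Step 1: Windows that force motion.* Choose $\delta>0$ with $\max(\theta,\pi/3)+2\delta<\pi/2$. Choose $\mathcal C$ so that every rotation is within angle $\delta$ of the rotation of some color. Let $q(y)$ be a nearest color to $\Phi(y)$, with ties broken in a fixed order.

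Let $\mathcal B(t,u)$ be the event that the colors taken by $q(y(s))$ for a positive amount of time in $[t-u,t+u]$ form an incoherent set. Suppose that a filter satisfies (2) and travels an angle at most $\delta$ in this window. Then all these colors are within $\theta+2\delta<\pi/2$ of $\hat R(t)$, and they are coherent by (F2). Consequently, on $\mathcal B(t,u)$, every path satisfying (2) travels more than $\delta$ in the window. Speeds up to $\delta/(4u)$ account for at most half of this angle, so

$$\int_{t-u}^{t+u}|\hat\Omega|\,\mathbf 1\Big\{|\hat\Omega|>\frac{\delta}{4u}\Big\}\,ds\ge\frac\delta2.\tag{4}$$

*Step 2: Defects at every scale.* For $0<h\le r_0/2$, let $Q_h(x)$ be the average of $q(y)q(y)^\top$ over $B(x,h)$. This is the quaternion averaging matrix of [16], used as local averages are used in the degree theory of [17]. It is continuous in $x$, positive semidefinite and of trace one. Call $x$ a *defect* if the largest eigenvalue of $Q_h(x)$ is multiple. The defects form a closed set.

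Let $R_\phi$, $0\le\phi\le2\pi$, be a full turn about a fixed axis. Its continuous quaternion lift $a_\phi$ satisfies $a_{2\pi}=-a_0$. The curve $Y(R_\phi)$ is a circle. It bounds a flat disc $\mathbb D$ parallel to a two-dimensional subspace $\Pi$.

For every $p\in\Pi^\perp$ with $|p|\le r_0/2$, the disc $\mathbb D+p$ contains a defect. Otherwise $Q_h$ has a continuous unit top eigenvector $e(x)$ on that disc, because the disc is simply connected. At the boundary point $x_\phi=Y(R_\phi)+p$, Definition 1 and (1) give
$$a_\phi^\top Q_h(x_\phi)a_\phi>1/2.$$
Since the trace is one, $e(x_\phi)$ cannot be orthogonal to $a_\phi$. But the continuous function $e(x_\phi)^\top a_\phi$ has opposite signs at $0$ and $2\pi$, a contradiction.

Let $z(p)$ be the lexicographically first defect in $\mathbb D+p$. This is a Borel choice. Define

$$S=\{z(p)+u:\ p\in\Pi^\perp,\ |p|\le r_0/2,\ u\in\Pi,\ |u|\le h\}.$$

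The set $S$ lies in a fixed compact set and has volume $c_0h^2$, with $c_0>0$ independent of $h$ and $\Phi$. Each plane parallel to $\Pi$ meets $S$ in area at most $\pi h^2$. Therefore every Gaussian vector $Z$ with covariance $s^2\mathbf I_d$ satisfies

$$\mathbb P(Z\in S)\le h^2/(2s^2).\tag{5}$$

*Step 3: Passages near defects are often incoherent.* Let $G$ be an auxiliary standard Gaussian vector in $\mathbb R^d$, independent of everything else. For an integer $L\ge3$ with $L^{-2}\le r_0/2$, and for $h\le L^{-2}$, put

$$\tau=\int_{1/3}^{2/3}\mathbf 1_{\mathcal B(t,Lh)}\,\mathbf 1\{y(t)+hG\in S\}\,dt.$$

We claim that, for some such $L$,

$$\mathbb E\tau\ge h^2/L\quad\text{for all }h\le L^{-2}\text{ and all }\Phi.\tag{6}$$

Suppose not. For every large $n$, choose a counterexample $(h_n,\Phi_n)$ with $L=n$, and denote its set by $S_n$. The density of $y(t)+h_nG$ is bounded below on $S_n$, uniformly in $n$ and $t$. Hence there are $t_n\in[1/3,2/3]$ and $x_n\in S_n$ such that

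$$\mathbb P\big(\mathcal B(t_n,nh_n)\mid y(t_n)+h_nG=x_n\big)\le C/n.\tag{7}$$

Conditional laws are defined here by Gaussian regression.

Let $\mu^n_a(x)$ be the indicator that $\Phi_n(x_n+h_nx)$ has color $a$. By construction, some $x_n+h_nu_n$ with $|u_n|\le1$ is a defect. Pass to a subsequence on which $\mu^n\to\mu$, $u_n\to u_*$ and $t_n\to t_*$. The average of $\sum_a\mu_aaa^\top$ over $B(u_*,1)$ is a limit of matrices with a multiple top eigenvalue, so it has one too. By (F3), the colors occurring in $\mu$ are incoherent. By Lemma 2, there is an incoherent set $\mathcal S$ such that the lines meeting all its colors have positive measure.

Under the conditioning in (7), consider the Gaussian path

$$\Gamma_n(s)=\frac{y(t_n+h_ns)-x_n}{h_n}=-G+\frac{y(t_n+h_ns)-y(t_n)}{h_n}.$$

Before conditioning, the joint means and covariances of $y(t_n)+h_nG$, $G$ and these difference quotients converge to those of $y(t_*)$, $G$ and $s\dot y(t_*)$. By (G1), $y(t_*)$ is nondegenerate and independent of $(G,\dot y(t_*))$. Since $x_n$ is bounded, the conditional finite-dimensional laws of $\Gamma_n$ converge to those of
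$$\Gamma(s)=-G+s\dot y(t_*).$$
At two distinct times the limit is a nondegenerate Gaussian, so the convergence holds in total variation.

The pair $(-G,\dot y(t_*))$ has an everywhere positive density. Thus, for some $K$, the probability on the right of Lemma 1 is positive. For $n\ge K$, the event on the left implies $\mathcal B(t_n,nh_n)$. This contradicts (7) and proves (6).

*Step 4: The two bounds.* Fix $L$ as in (6). For large $\Lambda$, put $h=\delta/(4L\Lambda)$. If (2) holds almost surely, integrating (4) over $t$ gives

$$2Lh\,\mathcal A(\Lambda)\ge\frac\delta2\,\mathbb E\tau\ge\frac{\delta h^2}{2L}.$$

Hence $\mathcal A(\Lambda)\ge\delta^2/(16L^3\Lambda)$. Together with (3), this proves (a).

For (b), condition on $G$ and $y(t)$, and use (5) and (G2):

$$\mathbb E\tau^2\le C\int_0^1\!\!\int_0^1h^2\min\Big(1,\frac{h^2}{|t-t'|^2}\Big)\,dt\,dt'\le Ch^3.$$

The Cauchy–Schwarz inequality gives $\mathbb P(\tau>0)\ge(\mathbb E\tau)^2/\mathbb E\tau^2\ge ch$. On this event, (4) shows that either (2) fails or the speed exceeds $\Lambda$ for a positive amount of time. This proves (b). ∎

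### B. Matching Upper Bounds

The remaining constructions use only two vectors, so take $y=(y_1,y_2)\in\mathbb R^6$. Define

$$D(y)=|y_1\times y_2|,\qquad A=1+\sup_{[0,1]}(|y|+|\dot y|).$$

For $D(y)>0$, let $E(y)$ be the rotation whose first two columns are $y_1/|y_1|$ and $(y_1\times y_2)/D(y)$. The TRIAD reconstruction [2] is $\Theta(y)=E(v_1,v_2)E(y)^\top$, extended by $\mathbf I_3$ where $D=0$. Differentiating the columns gives

$$\Big\|\frac{d}{dt}\Theta(y(t))\Big\|\le\frac{CA^2}{D(y(t))}.\tag{8}$$

For fixed $y_1$, the condition $D_1\le D\le D_2$ confines the component of $y_2$ orthogonal to $y_1$ to an annulus of area $\pi(D_2^2-D_1^2)/|y_1|^2$. Integration yields

$$\operatorname{vol}\{|y|\le K,\ D_1\le D(y)\le D_2\}\le8\pi^2K^2(D_2^2-D_1^2).\tag{9}$$

**Theorem 2.** Let Assumption 1 hold. Almost surely, $D(y(t))>0$ throughout $[0,1]$. For $\Phi=\Theta$, the filter $\hat R=\Theta(y)$ satisfies (2) for every $\xi$, and

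$$\mathcal A(\Lambda)\le C/\Lambda,\qquad\mathcal F(\Lambda)\le C/\Lambda,\qquad\mathbb E\int_0^1|\hat\Omega|^p\,dt<\infty\quad(0<p<2).$$

Thus, below 90°, no filter that keeps the funnel improves on the order of the speed tail of the unfiltered reconstruction.

**Proof.** Apply (9) on the shells $K-1\le|y|<K$ and sum against the Gaussian density. Uniformly in $t$ and $\varepsilon>0$,
$$\mathbb P\big(D(y(t))\le\varepsilon(1+|y(t)|)^2\big)\le C\varepsilon^2.$$

For fixed $t$, write $\omega(s)=r(s-t)\omega(t)/r(0)+\omega^\circ(s)$, where $\omega^\circ$ is independent of $\omega(t)$. Then $A\le C(1+|y(t)|)A^\circ$ with $A^\circ=1+\|\omega^\circ\|_{C^1}$. By (G3), the fourth moment of $A^\circ$ is bounded uniformly in $t$. Conditioning on $A^\circ$ gives

$$\mathbb P\big(D(y(t))\le\varepsilon A^2\big)\le C\varepsilon^2.\tag{10}$$

The function $D(y(t))$ is $2A^2$-Lipschitz. If it is at most $\varepsilon A^2$ at some time, with $\varepsilon\le1$, then it is at most $3\varepsilon A^2$ on an interval of length $\varepsilon$. Markov's inequality and (10) give
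$$\mathbb P\Big(\min_{[0,1]}D(y(t))\le\varepsilon A^2\Big)\le C\varepsilon.$$

This proves that $D>0$ almost surely and, by (8), that $\mathcal F(\Lambda)\le C/\Lambda$. Finally, (8) and (10) give $\mathbb P(|\hat\Omega(t)|>\Lambda)\le C/\Lambda^2$. Integrating this tail proves the other two bounds. ∎

### C. A Filter with Finite Moments above 90°

Let $1/2<\xi<1$ and $\kappa=\xi-1/2$, so that $\cos\theta=-2\kappa$. Fix $0<\eta<|v_1\times v_2|$ and define the gated reconstruction

$$\Phi_\eta(y)=\begin{cases}\Theta(y),&D(y)>\eta,\\ \mathbf I_3,&D(y)\le\eta.\end{cases}$$

It satisfies Definition 1 for small $r_0$. For a quaternion $q=(\cos\frac\psi2,\,u\sin\frac\psi2)$ with $0\le\psi<2\pi$, write $q^\lambda=(\cos\frac{\lambda\psi}2,\,u\sin\frac{\lambda\psi}2)$. Let $\operatorname{sat}$ denote clipping to $[-1,1]$. The filter consists of four steps.

**Step 1.** Follow a continuous quaternion lift $q(t)$ of $\Theta(y(t))$, starting with scalar part $q_0(0)\ge0$.

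**Step 2.** Compute the gate offset, the margin and the switching width:
$$\rho=D(y)-\eta,\qquad m=q_0+2\kappa,\qquad w(t)=\inf_{0\le s\le t}\Big\{\frac\eta2e^{-1/m(s)}+t-s\Big\}.$$

**Step 3.** Output the rotation $\hat R$ represented by $q^\lambda$, where $\lambda=\frac12+\frac12\operatorname{sat}(\rho/w)$.

**Step 4.** As soon as $q_0\le-\kappa$ and $|\rho|\ge w$, replace $q$ by $-q$ and continue.

The estimate crosses the gate halfway between the two possible reconstructions. It changes the arc used for that midpoint only when it sits at an endpoint.

**Theorem 3.** Let Assumption 1 hold and let $1/2<\xi<1$. Almost surely, the causal filter above is defined and absolutely continuous on $[0,1]$ and satisfies (2) with $\Phi=\Phi_\eta$. Moreover,
$$\mathbb E\big[\operatorname{ess\,sup}|\hat\Omega|^p\big]<\infty\quad\text{for every }0<p<\infty.$$

Hence $\mathcal A$ and $\mathcal F$ decay faster than every power of $1/\Lambda$, and the constant $1/2$ in Theorem 1 cannot be increased.

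**Proof.** By Theorem 2, the lift exists almost surely and is $C^1$ between sign changes. There are finitely many sign changes, because $q_0$ must travel at least $2\kappa$ between two of them. The filter is therefore defined as long as $m>0$.

At a sign change, $\lambda\in\{0,1\}$ and $m$ jumps upward. Thus $w$ and $\hat R$ are continuous. While $m>0$, one has $\psi/2<\theta$. If $\rho>0$, then $\lambda\ge1/2$ and $\angle(\hat R,\Theta)\le\psi/2$. If $\rho\le0$, then $\lambda\le1/2$ and $\angle(\hat R,\mathbf I_3)\le\psi/2$. This proves (2) on the interval of definition.

Since $w\le\eta/2$, the output equals $\mathbf I_3$ wherever $D\le\eta/2$. Elsewhere, (8) gives $|\dot q|\le CA^2$. The function $e^{-1/m}$ has a bounded derivative for $m>0$, so $w$ is locally Lipschitz with $|\dot w|\le1+C|\dot q|$. Also, $(q,\lambda)\mapsto q^\lambda$ is smooth on the compact set $\{q_0\ge-2\kappa\}\times[0,1]$. It follows that

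$$|\hat\Omega|\le CA^2/w\le CA^2\exp(1/\inf m).\tag{11}$$

It remains to show that, for every integer $j\ge1$ and all large $k$,

$$\mathbb P\big(m\text{ reaches }1/(2k)\big)\le C_je^{-jk/2}.\tag{12}$$

Indeed, (12) shows that $\inf m>0$ almost surely and that $\exp(1/\inf m)$ has all moments. The theorem then follows from (11), (G3) and the Cauchy–Schwarz inequality.

Put $\alpha=1/(40j)$. By (G3), the event $A>e^{\alpha k}$ has probability at most $C_je^{-jk}$. Assume that $A\le e^{\alpha k}$ and $1/k<\kappa$. Before first reaching $1/(2k)$, the margin makes a final descent from $1/k$ with no sign change. Throughout that descent $q_0<-\kappa$, so Step 4 implies

$$|\rho|<w\le\tfrac\eta2e^{-k}.$$

In particular $D>\eta/2$, and the descent lasts at least $c/(kA^2)\ge e^{-3\alpha k}$ for large $k$. It therefore contains $j$ consecutive multiples of $\Delta=e^{-3\alpha k}/(j+1)$. By (9), at each of these times $y$ lies in a fixed set of volume at most $Ce^{(2\alpha-1)k}$.

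We next bound the joint density of these $j$ samples. For one noise coordinate and $\beta\in\mathbb R^j$, the variance of $\sum_{l=0}^{j-1}\beta_l\omega(t+l\Delta)$ is
$$\mathcal V=\int|P_\beta(e^{i\Delta f})|^2\,\varsigma(f)\,df,\qquad P_\beta(z)=\sum_{l=0}^{j-1}\beta_lz^l,$$
where $\varsigma$ is the spectral density. Fix $j$ disjoint compact intervals of positive spectral mass. Each contains a frequency at which $|P_\beta|^2\le C_j\mathcal V$. For small $\Delta$, the corresponding points $e^{i\Delta f}$ are at least $c_j\Delta$ apart. Lagrange interpolation gives $\mathcal V\ge c_j\Delta^{2(j-1)}|\beta|^2$. The six coordinates are independent, so the joint density is at most $C_j\Delta^{-6j(j-1)}$.

A union bound over the first grid point now bounds the remaining probability by
$$C_j\Delta^{-1-6j(j-1)}e^{(2\alpha-1)jk}\le C_je^{(18\alpha j^2+2\alpha j-j)k}\le C_je^{-jk/2}.$$
This proves (12). ∎

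**Remark 1 (Position).** Theorem 1 applies to pose filters, since adding a position funnel only adds constraints. Theorem 3 concerns attitude. If the inertial origin is the landmark centroid, the measured position error of [1] is $\hat P+\hat R\mathcal G_c^{\mathcal B}$, where $\mathcal G_c^{\mathcal B}$ is the measured centroid. The choice $\hat P=-\hat R\mathcal G_c^{\mathcal B}$ then makes this error zero. No claim is made for other origins.

## V. Consequences for the Pose Filters of [1]

The semi-direct filter of [1] has
$$\hat\Omega=\Omega_m-\hat b_\Omega-\hat R^\top W_\Omega,$$
where $\Omega_m$ is the gyroscope reading, $\hat b_\Omega$ is the bias estimate and $W_\Omega$ is the correction. It is defined only while $\|\hat R\Phi(y)^\top\|_I<\bar\delta_1\xi_1(t)$. In its simulation, this bound tends to $\bar\delta_1\xi_1^\infty=0.091$, or about 35°.

**Corollary 1.** Let Assumption 1 hold on $[0,\infty)$, and let $\Phi$ be any reconstruction.

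(i) Suppose that $\bar\delta_1\xi_1^\infty<1/2$ and that $\mathbb E|\Omega_m|^2$ is locally integrable. For any gains, either the semi-direct filter of [1] ceases to exist inside its funnel with positive probability, or
$$\mathbb E\int_t^{t+1}\big(|\hat b_\Omega|^2+|W_\Omega|^2\big)\,ds=\infty\quad\text{for all large }t.$$

(ii) Suppose that $\bar y$ is constant and $\xi<1/2$. Almost surely, every locally absolutely continuous estimate that obeys the bound in (2) for all large times satisfies
$$\frac1T\int_0^T|\hat\Omega|^2dt\longrightarrow\infty.$$

**Proof.** Part (i) follows from Theorem 1(a) on $[t,t+1]$ and the formula for $\hat\Omega$.

For (ii), the covariance tends to zero by the Riemann–Lebesgue lemma, so the stationary Gaussian process $y$ is mixing. By (6), $\mathbb P(\mathcal B(t,Lh))\ge h^2/L$. Apply Birkhoff's theorem to these events and then use (4). Almost surely, for every integer $\Lambda\ge\Lambda_0$ and every such estimate,
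$$\liminf_{T\to\infty}\frac1T\int_0^T|\hat\Omega|\,\mathbf 1\{|\hat\Omega|>\Lambda\}\,dt\ge c/\Lambda.$$
Sum over $\Lambda$ and use $\sum_{\Lambda\ge1}x\mathbf 1\{x>\Lambda\}\le x^2$. ∎

**Remark 2 (The direct filter).** With the simulation parameters of [1], the direct filter meets a simpler obstacle. With unit weights, its measured attitude error is $\frac14\sum_i(1-\cos\phi_i)$, where $\phi_i$ is the angle between the predicted and measured directions. The two reference directions are 54.7° apart. With positive probability the measured directions are more than 175° apart, and then $\phi_1+\phi_2>120^\circ$. In that case every estimate has error above $1/8>0.091$.

**Remark 3 (Size of the effect).** The constant in Theorem 1 comes from compactness and is not explicit. The costly events can be rare. For two unit vectors at angle $\gamma$, the distance from exact measurements to the singular set of TRIAD is $\sqrt{1-|\cos\gamma|}$. At the noise level 0.1 used in [1], this is 6.5 standard deviations for the geometry simulated there and about 2.5 for directions 20° apart.

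## VI. Conclusion

Under Assumption 1, the cost of semi-direct prescribed performance changes sharply at 90°. Below that angle, no memoryless reconstruction and no absolutely continuous estimate can keep the funnel almost surely with finite mean-square speed. The best failure probability under a speed limit has order $1/\Lambda$. Above that angle, a gated reconstruction and a causal attitude filter make all moments finite. The case of exactly 90° is not decided here. Extending the guarantee of [1] to such noise with a narrow funnel and finite mean-square effort therefore requires a different formulation, for example a reconstruction with nonlinear memory or a positive probability of violation.

## Appendix A: Proof of Lemma 1

Fix a color $a$ and a continuous function $\varphi_a:\mathbb R^d\to[0,1]$. Put $f_n=\mu_a^n-\varphi_a$ and $f=\mu_a-\varphi_a$. The bounded functions $f_n\otimes f_n$ converge weak-* to $f\otimes f$, because product functions span a dense subspace of $L^1(\mathbb R^{2d})$.

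For $s\ne s'$, the pair $(\Gamma(s),\Gamma(s'))$ has a density. Convergence in total variation therefore gives
$$\mathbb E\big[f_n(\Gamma_n(s))f_n(\Gamma_n(s'))\big]\to\mathbb E\big[f(\Gamma(s))f(\Gamma(s'))\big].$$
By dominated convergence,
$$\mathbb E\Big|\int_{-K}^Kf_n(\Gamma_n)\,ds\Big|^2\to\mathbb E\Big|\int_{-K}^Kf(\Gamma)\,ds\Big|^2.$$
The limit can be made arbitrarily small by choosing $\varphi_a$ close to $\mu_a$ in $L^2$ of the measure $\int_{-K}^K\mathbb P(\Gamma(s)\in\cdot)\,ds$.

The bounded vector $(\int\varphi_a(\Gamma_n)\,ds)_a$ converges in law to $(\int\varphi_a(\Gamma)\,ds)_a$, since finite-dimensional convergence gives convergence of all its mixed moments. It follows that $(\int\mu_a^n(\Gamma_n)\,ds)_a$ converges in law to $(\int\mu_a(\Gamma)\,ds)_a$. Positivity of the coordinates in $\mathcal S$ is an open condition, so the portmanteau theorem completes the proof. ∎

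## Appendix B: Proof of Lemma 2

Fubini's theorem gives the following fact. For every $v\ne0$ and almost every $x$ with $\mu_a(x)>0$, the line $(x,v)$ meets $a$. In particular, any two occurring colors are met together by a set of lines of positive measure. The main step strengthens this observation.

**Claim.** Split the colors occurring in any mixture $\mu$ into two nonempty classes. There are colors $b,b'$ in different classes such that, for every occurring color $a$, the lines meeting $a$, $b$ and $b'$ have positive measure.

Call a mixture *two-sided* if both classes occur in it, and call a line two-sided if it meets both classes. For each mixture below, $g$ denotes the total weight of the first class.

*(i) A two-sided mixture has, for almost every direction $v$, a set of two-sided lines of positive measure.* If this fails for $v$, then $g$ is almost everywhere $\{0,1\}$-valued and invariant under translations along $v$. A set of such directions with positive measure spans $\mathbb R^d$. Then $g\equiv0$ or $g\equiv1$, a contradiction.

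*(ii) Magnification.* Let $H$ be a measurable union of parallel two-sided lines of a mixture $\nu$, and suppose that $H$ has positive measure. Then there are convergent centers $x_n$ and radii $r_n\to0$ such that $\nu(x_n+r_n\,\cdot)$ tends to a two-sided mixture and $\mathbf 1_H(x_n+r_n\,\cdot)\to1$ in $L^1_{\rm loc}$.

To see this, choose a line of $H$ through a density point of its cross-section, such that almost every point of the line is a Lebesgue point of $g$. The line contains Lebesgue points $p,p'$ with $g(p)>0$ and $g(p')<1$. Put $\epsilon=\frac12\min(g(p),1-g(p'))$. For small $r$, the average of $g$ over $B(p,r)$ exceeds $\epsilon$, and its average over $B(p',r)$ is below $1-\epsilon$. By continuity, some center on the segment $[p,p']$ has average in $[\epsilon,1-\epsilon]$. Let $r\to0$ and take a convergent subsequence. The limit is two-sided. The assertion about $H$ holds because its density is uniform along the chosen line.

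*(iii) A minimal limit.* By (i) and (ii), there is a point $x_0$ for which the set
$$\mathcal T=\{\lim_n\mu(x_n+r_n\,\cdot):\ x_n\to x_0,\ r_n\downarrow0\}$$
contains a two-sided mixture. This set is invariant under translations and dilations, and it is closed by a diagonal argument. Thus magnifications of its members belong to it, as in the theory of tangent measures [19].

Choose a two-sided $\nu\in\mathcal T$ with the fewest occurring colors. In every direction, almost every two-sided line of $\nu$ meets all the colors of $\nu$. Otherwise, apply (ii) to a set of parallel two-sided lines of positive measure that miss one fixed color. The limit is a two-sided member of $\mathcal T$ that lacks this color and has no new colors, contradicting minimality.

*(iv) Return to the original scale.* Choose $b,b'$ occurring in $\nu$ and belonging to different classes. Write $\nu=\lim\mu(x_n+r_n\,\cdot)$ with $x_n\to x_0$ and $r_n\downarrow0$. Let $a$ occur in $\mu$. Take a standard Gaussian vector $X$ and an independent vector $Z$ that has a density and satisfies $\mu_a(Z)>0$ almost surely. Put
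$$V_n=Z-x_n-r_nX.$$
The random line $(x_n+r_nX,V_n)$ has an absolutely continuous law. It passes through $Z$, and $(Z,V_n)$ has a density, so it meets $a$ almost surely.

In magnified coordinates, this line is $\Gamma_n(s)=X+sV_n$. By continuity of translation in $L^1$, the pair $(X,V_n)$ converges in total variation to $(X,Z-x_0)$. By (i) and (iii), the limiting line meets $b$ and $b'$ in $\nu$ with positive probability. The same is true of its part $|s|\le K$ for some $K$. Lemma 1 shows that, for large $n$, the original line meets $b$ and $b'$ in $\mu$ with positive probability. This proves the Claim.

Now assume that almost every line meets a coherent set. By the opening observation, no two occurring colors are orthogonal. If the occurring colors are incoherent, (F1) gives a triple with $\chi(a,a',a'')<0$. Split the occurring colors $b$ according to the sign of $(a^\top b)(a'^\top b)$. The colors $a$ and $a''$ lie in different classes. For the pair $b,b'$ supplied by the Claim, both $\chi(a,b,b')$ and $\chi(a',b,b')$ are positive. However,
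$$\chi(a,b,b')\,\chi(a',b,b')=(b^\top b')^2\,(a^\top b)(a'^\top b)\,(a^\top b')(a'^\top b')<0.$$
This contradiction proves Lemma 2. ∎
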